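# A Sharp Limit on Preconditioned SOR Iterative Methods for Five-Point L-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** The two preconditioned SOR iterations of Ndanusa and Adeboye are studied for all real relaxation parameters. The matrices considered are naturally ordered five-point discretizations of positive definite operators $-(\alpha u_\xi)_\xi-(\beta u_\eta)_\eta+\sigma u$ with Lipschitz coefficients on the unit square. If $\alpha/\beta$ is not constant, the best spectral radius of either iteration is $1-\Lambda h^2+o(h^2)$ as the mesh size $h$ tends to zero, and the constant $\Lambda$ is determined for each. Optimal SOR without the preconditioner attains $1-\Theta(h)$, so the preconditioner loses a factor of order $1/h$. This happens for the equation whose coarse discretizations reproduce the test matrices of Ndanusa and Adeboye. The asymptotic convergence thresholds are also found, and node-dependent parameters are shown to restore a spectral radius of at most $1-ch$.

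**Keywords** Lower bound, Spectral radius, Preconditioner, Overrelaxation, Five-point scheme, L-matrix

## 1. Introduction

Let
$$Ax=b,\qquad A=I-L-U, \tag{1}$$
where $L,U\ge0$ are strictly lower and strictly upper triangular. The SOR iteration matrix is
$$G_{SOR}(\omega)=I-\omega(I-\omega L)^{-1}A. \tag{2}$$

Many authors accelerate (2) by first multiplying (1) by a matrix $I+S$. Milaszewicz [2] builds $S$ from the first column of $A$, and Gunawardena, Jain and Snyder [3] from its superdiagonal. Weighted and fully upper triangular versions appear in [4, 5]. Ndanusa and Adeboye [1] combine the first column with the superdiagonal and obtain two iteration matrices, $G_1$ and $G_2$. For a class of irreducible L-matrices and $0<\omega<1$, they show that both improve on a convergent $G_{SOR}$. Their experiments give
$$\rho(G_2)<\rho(G_1)<\rho(G_{SOR}). \tag{3}$$
Song [6] extends and unifies a large number of such comparison theorems.

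These theorems compare methods at a common parameter, typically at most 1. The value of SOR, however, lies in overrelaxation. On a grid of size $h$, Young's parameter raises $1-\rho$ from order $h^2$ to order $h$ [7]. By a theorem of Kahan, this gain persists for Stieltjes matrices under every ordering [8, Chapter 4].

The present paper shows that the gain does not survive the preconditioner of [1] on naturally ordered five-point problems whose coefficient ratio varies. The best attainable rate is found exactly to leading order. For the equation that reproduces the test matrices of [1], tuning each method reverses both inequalities in (3) on fine grids. The cause is that the critical value of $\omega$, which is 2 at every point for (2), becomes a function of position. Convergence forces $\omega$ down to the least critical value, and this underrelaxes the rest of the domain.

Several ideas are borrowed. The local critical value is suggested by Garabedian's analysis [9]. Rates of the form $1-\Lambda h^2$, with $\Lambda$ a weighted elliptic eigenvalue, go back to Parter [10], whose work is the closest in method. Lemma 3.3 specializes the identity behind the Householder–John theorem [11]. Lemma 3.5 combines normal mode analysis at a boundary with a defect measure argument. Local relaxation parameters are used by Ehrlich [12].

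## 2. Materials and Methods

Let $\alpha,\beta>0$ and $\sigma$ be Lipschitz functions of $(\xi,\eta)$ on the closed unit square. Assume that
$$E(u)=\int(\alpha|u_\xi|^2+\beta|u_\eta|^2+\sigma|u|^2)\ \ge\ c\int|\nabla u|^2,\qquad u\in H_0^1. \tag{4}$$
Throughout, $h=1/(m+1)$ is sufficiently small, and $c,C$ denote positive constants independent of $h$. The $n=m^2$ nodes are $\pi_k=(ih,jh)$, $k=i+(j-1)m$. Grid functions vanish on the boundary, and $[g]=\operatorname{diag}(g(\pi_k))$.

The symmetric five-point matrix $H$ is defined by
$$v^*Hv=\sum_e a_e|v(e_+)-v(e_-)|^2+h^2\sum_k\sigma(\pi_k)|v_k|^2 .$$
Here $a_e$ is the midpoint value of $\alpha$ on a horizontal edge $e$, and of $\beta$ on a vertical edge. With $D=\operatorname{diag}H$, put $A=D^{-1/2}HD^{-1/2}$. The scaling $D^{-1}H$ is diagonally similar to $A$ and leads to similar iteration matrices. Write
$$A=I-X-X^T-Y-Y^T,$$
where $X$ holds the eastward couplings and $Y$ the northward ones. Their nonzero entries in row $k$ are $p(\pi_k)+O(h)$ and $q(\pi_k)+O(h)$ respectively, where
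$$p=\frac{\alpha}{2(\alpha+\beta)},\qquad q=\frac12-p .$$
Set $s_k=X_{k,k+1}$. This is zero at the end of each grid row.

The preconditioner of [1] is
$$P=I+S,\qquad S=X+ge_1^T,\qquad g=e_1-Ae_1 .$$
Only $g_2$ and $g_{m+1}$ are nonzero. Since $\|S\|_2^2\le\|S\|_1\|S\|_\infty\le\frac12+O(h)$, the matrix $P^{-1}$ is uniformly bounded.

Split $\bar A=PA=\bar D-\bar L-\bar U$ into its diagonal and strictly triangular parts, with $\bar D=\operatorname{diag}(\bar d_k)$. Multiplication shows that the first column of $\bar A$ is $(1-s_1^2)e_1$. Its other columns are those of
$$I-XX^T-X^T-X^2-(I+X)(Y+Y^T)-gg^T. \tag{5}$$
In particular, $\bar L,\bar U\ge0$, the superdiagonal of $\bar U$ vanishes, and $\bar d_k=1-s_k^2-g_k^2$. Away from the boundary, the entries of $\bar D$ and the row sums of $\bar L$ equal, up to $O(h)$,
$$d=1-p^2\qquad\text{and}\qquad \ell=\tfrac12+pq=\tfrac12(1-p)(1+2p).$$

Put $\Delta_1=I$, $\Delta_2=\bar D$, $\delta_1=1$ and $\delta_2=d$. The two iteration matrices of [1] are
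$$G_\nu(\omega)=I-\omega B_\nu(\omega),\qquad B_\nu(\gamma)=(\Delta_\nu-\gamma\bar L)^{-1}\bar A,\qquad \nu=1,2. \tag{6}$$

For a Lipschitz function $f$, define
$$\kappa(f)=\sup_{0\ne u\in H_0^1}\frac{\int2(\alpha+\beta)f|u|^2}{E(u)} .$$
This quantity is nonnegative, monotone in $f$, and continuous in the maximum norm. It is positive exactly when $f$ is positive somewhere. Finally, set
$$\omega_\nu=\min_{[0,1]^2}\frac{\delta_\nu}{\ell},\qquad f_{\nu,\omega}=\frac{\delta_\nu-\omega\ell}{1+p},\qquad \Lambda_\nu(\omega)=\frac{\omega}{\kappa(f_{\nu,\omega})}, \tag{7}$$
with $\omega/0=\infty$. Note that $1<\omega_2\le\omega_1<2$.

## 3. Convergence Analysis

Write $\|x\|_A^2=x^*Ax$, and let $x^{[i]}$ be the restriction of $x$ to the $i$-th grid column. Five lemmas precede the main theorems.

**Lemma 3.1:**

(i) $A$ is positive definite and $h\|x\|\le C\|x\|_A$.

(ii) The matrix $K(f)=h^2A^{-1/2}[f]A^{-1/2}$ satisfies $\|K(f)\|_F\le C\|f\|_\infty$. Its largest eigenvalue tends to $\kappa(f)$, uniformly on bounded sets of any finite-dimensional space of Lipschitz functions.

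(iii) Suppose that $Z$ has bounded entries, couples only nodes at distance at most $3h$, and has row sums $O(h)$ at nodes farther than $3h$ from the boundary. Then $\|Zx\|\le C\|x\|_A$.

**Proof**

Let $u$ be the piecewise linear interpolant of $D^{-1/2}x$ on the standard triangulation. Freezing the coefficients on each triangle and using Poincaré's inequality gives
$$\|x\|_A^2=E(u)+O(h)\|\nabla u\|^2,\qquad h^2x^*[f]x=\int2(\alpha+\beta)f|u|^2+O(h)\|\nabla u\|^2. \tag{8}$$
The entries of $D$ at adjacent nodes differ by $O(h)$. Hence (4) and (8) yield
$$h^2\|x\|^2+\sum_e|x(e_+)-x(e_-)|^2\le C\|x\|_A^2, \tag{9}$$
which proves (i).

By (9) and the min-max principle, the eigenvalues of $A$ dominate numbers $ch^2(i^2+j^2)$, $1\le i,j\le m$. Thus $\|A^{-1}\|_F\le Ch^{-2}$, which gives the Frobenius bound. The limit in (ii) follows from (8), with interpolants of smooth compactly supported functions supplying the lower estimate. It is uniform because $\|K(f)-K(\tilde f)\|\le C\|f-\tilde f\|_\infty$.

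For (iii), write $(Zx)_k=\sum_lZ_{kl}(x_l-x_k)+x_k\sum_lZ_{kl}$. Near the boundary, $x_k$ is itself a sum of boundedly many edge differences. Now apply (9). ∎

**Lemma 3.2:** Fix $\gamma_0>0$.

(i) If $\kappa(f_{\nu,\gamma_0})>0$, then $B_\nu(\gamma)$ has an eigenvalue $h^2(1+o(1))/\kappa(f_{\nu,\gamma})$, uniformly for $0\le\gamma\le\gamma_0$.

(ii) If $\gamma_0>\omega_\nu$, then for small $h$ and all $\gamma\ge\gamma_0$, the matrix $B_\nu(\gamma)$ has an eigenvalue with negative real part.

(iii) For every real $\gamma$, the number $\bar d_1/(\Delta_\nu)_{11}\in[\frac12,1]$ is an eigenvalue of $B_\nu(\gamma)$.

**Proof**

Let $\gamma\ge0$. Apply Lemma 3.1(iii) to $(\Delta_\nu-\gamma\bar L-P[f_{\nu,\gamma}])/(1+\gamma)$ and multiply by $P^{-1}$. This gives
$$\big\|\big(P^{-1}(\Delta_\nu-\gamma\bar L)-[f_{\nu,\gamma}]\big)x\big\|\le C(1+\gamma)\|x\|_A. \tag{10}$$
Since $\|A^{-1/2}\|\le C/h$, it follows that
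$$h^2A^{1/2}B_\nu(\gamma)^{-1}A^{-1/2}=K(f_{\nu,\gamma})+R,\qquad\|R\|\le C(1+\gamma)h. \tag{11}$$

Consider any symmetric $K$ with bounded Frobenius norm and any $R$ of norm $O(h)$. The spectrum of $K+\tau R$, $0\le\tau\le1$, lies in the discs of radius $\|R\|$ about the eigenvalues of $K$. By continuity in $\tau$, each component of their union contains an eigenvalue of $K+R$. For fixed $\epsilon>0$, only boundedly many centres have modulus at least $\epsilon/2$. So a component containing a centre of modulus at least $\epsilon$ has diameter $O(h)$. Every such eigenvalue of $K$ is therefore within $O(h)$ of an eigenvalue of $K+R$.

Applied to the largest eigenvalue of $K(f_{\nu,\gamma})$, this proves (i), because $f_{\nu,\gamma}\ge f_{\nu,\gamma_0}$.

For (ii), divide (11) by $\gamma$. We have $f_{\nu,\gamma}/\gamma\le f_{\nu,\gamma_0}/\gamma_0$, and the right side is negative somewhere. So the least eigenvalue of $K(f_{\nu,\gamma})/\gamma$ is at most $-c$, and the same argument applies.

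For (iii), $e_1$ is an eigenvector, since $\bar Ae_1=\bar d_1e_1$ and $\bar Le_1=0$. ∎

For a positive diagonal matrix $W=\operatorname{diag}(w_k)$, put
$$M=W-\bar L,\qquad G_W=I-M^{-1}\bar A .$$
The choice $W=\Delta_\nu/\omega$ gives $G_\nu(\omega)$. Let a hat denote deletion of index 1. The spectrum of $G_W$ consists of $1-\bar d_1/w_1$ and the spectrum of $\hat G_W$.

Let $P_0=I+\hat X$, and let $A_0=\hat A-\hat g\hat g^T$ be the Schur complement of the first entry of $A$. It is positive definite. Since $\hat X\hat g=0$, the trailing block of $\bar A$ is $P_0A_0$.

**Lemma 3.3:** Let $\hat G_Wx=\lambda x$ with $x\ne0$, and let $z=P_0^{-T}x$. Then $\lambda\ne1$ and
$$(1-|\lambda|^2)\,x^*A_0x=|1-\lambda|^2\,z^*Qz, \tag{12}$$
where $Q$ is the symmetric tridiagonal matrix with
$$Q_{kk}=2w_k-\bar d_k,\qquad Q_{k,k+1}=s_k(w_{k+1}-\bar d_{k+1}),\qquad k\ge2 .$$

**Proof**

The eigenvalue equation is $P_0A_0x=(1-\lambda)\hat Mx$. Hence $\lambda\ne1$ and
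$$x^*A_0x=(1-\lambda)z^*\hat MP_0^Tz. \tag{13}$$
Define the symmetric matrix $Q=\hat MP_0^T+P_0\hat M^T-P_0A_0P_0^T$. Dividing (13) by $1-\lambda$ and taking real parts gives (12).

Now $Q=\hat MP_0^T+P_0N^T$, where $N=\hat M-P_0A_0$. The first term is lower triangular with diagonal $w_k$. The matrix $N$ is upper triangular, with diagonal $w_k-\bar d_k$ and zero superdiagonal. The formula $(P_0N^T)_{kl}=N_{lk}+s_kN_{l,k+1}$ gives the stated entries on and above the diagonal, and symmetry gives the rest. ∎

**Lemma 3.4:**

(i) Let $w_k=t(\pi_k)\bar d_k$, where $t$ is Lipschitz, $t\ge\ell/d+\epsilon$ and $0\le\epsilon\le1$. Then $Q\ge(c\epsilon-Ch)I$, with constants that depend on $t$ only through a bound on its Lipschitz norm.

(ii) Let $W=tI$, with $t$ in a compact subset of $(\max\ell,\infty)$. Then $z^*Qz\ge c\|z\|^2-C\|z^{[m]}\|^2$.

**Proof**

The matrix $Q$ is a direct sum over grid rows. Split each summand into $2\times2$ forms on consecutive nodes. A diagonal entry is shared equally between its two forms, and an end entry goes wholly to its one form.

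Put $w=td$ in case (i) and $w=t$ in case (ii). Up to $O(h)$, each form not involving grid column $m$ is at least
$$\begin{pmatrix}w-d/2&p(w-d)\\p(w-d)&w-d/2\end{pmatrix}.$$
This includes the forms starting at nodes $2$ and $m+1$. Those nodes are end nodes, and $d/2\le\bar d_k\le d+O(h)$ there. The least eigenvalue of the displayed matrix is
$$w-\tfrac d2-p|w-d|\ \begin{cases}=(1+p)(w-\ell),&w\le d,\\ \ge d/2,&w\ge d.\end{cases} \tag{14}$$

In case (i), the last form in each row is, up to $O(h)$,
$$\begin{pmatrix}d(t-\frac12)&p(t-1)\\p(t-1)&2t-1\end{pmatrix}.$$
By (14), $p|t-1|\le t-\frac12$. The determinant is thus at least $(2d-1)(t-\frac12)^2\ge c$, so this form is uniformly positive definite.

In case (ii), the upper left entry of the last form is $t-d/2+O(h)\ge c$. Adding a large constant to its lower right entry makes it uniformly positive definite. Summing the forms proves both claims. ∎

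The next lemma removes the boundary term in Lemma 3.4(ii).

**Lemma 3.5:** Fix $C_0>0$ and a compact set $J\subset(0,\omega_1)$. Suppose that $\hat G_1(\omega)x=\lambda x$, with $\omega\in J$ and $1-C_0h^2\le|\lambda|\le1$. Then $\|x^{[m-r]}\|=o(\|x\|)$ for each fixed $r\ge0$, uniformly as $h\to0$.

**Proof**

Put $t=1/\omega$ and choose $\mu$ with $\mu^2=\lambda$. Let $u_r$ be $x^{[m-r]}$ with its $j$-th entry divided by $\mu^j$. Since $|\mu|^j=1+O(h)$, norms change by a factor $1+O(h)$.

Let $\mathsf p=\operatorname{diag}(p(1,jh))$, $\mathsf y=\operatorname{tridiag}(1,0,1)$ and $\mathsf e=\mu(\frac12-\mathsf p)\mathsf y$. By (5), the eigenvalue equation in grid column $m-r$ reads
$$\lambda\mathsf p\,u_{r+1}=\big((\lambda-1)t+1-\mathsf p^2-\mathsf e\big)u_r-\mathsf p\mathsf e\,u_{r-1}-\mathsf p^2u_{r-2}+\mathbf 1_{r=0}\,\mathsf p^2u_0, \tag{15}$$
up to errors of norm $O_r(h)$ in the coefficient matrices. Here $u_{-1}=u_{-2}=0$. Thus $\|u_r\|\le C_r\|u_0\|$, and it suffices to treat $r=0$.

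Suppose instead that $\|u_0\|=1$ while $\|x\|$ stays bounded along a sequence $h\to0$. Pass to a subsequence on which $t$ and $\mu$ converge, and keep the same letters for the limits. Then $|\mu|=1$ and $t>\max\ell$.

Let $\Pi_r(p,y)$ solve the scalar version of (15), with $\Pi_0=1$ and $e=\mu(\frac12-p)y$. It is a polynomial in $p$, $p^{-1}$ and $y$. Since $\|\mathsf p\mathsf y-\mathsf y\mathsf p\|=O(h)$, we have $u_r=\Pi_r(\mathsf p,\mathsf y)u_0+o(1)$ for any ordering of the factors.

Consider the C*-algebra of bounded matrix sequences modulo those tending to zero in norm. In it, $\mathsf p$ and $\mathsf y$ are commuting self-adjoint elements, and an ultrafilter limit of $u_0^*(\cdot)u_0$ is a state. The spectral theorem gives a probability measure $\mathfrak m$ on $[\min p,\max p]\times[-2,2]$ such that
$$\lim\|u_r\|^2=\int|\Pi_r|^2\,d\mathfrak m$$
along the ultrafilter. As $\|x\|$ is bounded, $\sum_r|\Pi_r(p,y)|^2<\infty$ at some point $(p,y)$ of this rectangle. We show that this is impossible.

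At that point, (15) shows that $\Phi(\zeta)=\sum_r\Pi_r\zeta^r$ satisfies
$$T(\zeta)\Phi(\zeta)=-p\,(p+\lambda/\zeta),$$
$$T(\zeta)=(1+p\zeta)(1-e-p\zeta-p/\zeta)+(\lambda-1)(t-p/\zeta).$$
The function $T$ has a zero with $0<|\zeta|\le1$. If $\lambda=1$, this holds because the two zeros of $1-e-p\zeta-p/\zeta$ have product 1. If $\lambda\ne1$, then $\operatorname{Im}\mu\neq0$, and for $|\zeta|=1$ direct expansion gives
$$\operatorname{Im}\frac{T(\zeta)}{\mu(1+p\zeta)}=(\operatorname{Im}\mu)\,\frac{2t-d+2p(t-d)\operatorname{Re}\zeta}{|1+p\zeta|^2}.$$
The numerator is positive by (14), since $t>\ell$. The quotient on the left therefore has winding number zero. It has one pole in the unit disc, at the origin, so it also has one zero there.

Since $p+\lambda/\zeta\ne0$ for $0<|\zeta|\le1$, the rational function $\Phi$ has a pole in the closed unit disc. Its Taylor coefficients are then not square summable, a contradiction. ∎

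**Theorem 3.1:** Under the assumptions of Section 2, fix $\nu\in\{1,2\}$ and $\omega>0$. As $h\to0$,

(i) $\rho(G_\nu(\omega))=1-\Lambda_\nu(\omega)h^2+o(h^2)$, if $\omega<\omega_\nu$;

(ii) $\rho(G_\nu(\omega))>1$ for all small $h$, if $\omega>\omega_\nu$.

**Proof**

Part (ii) follows from Lemma 3.2(ii). For (i), Lemma 3.2(i) gives
$$\rho(G_\nu(\omega))\ge1-\Lambda_\nu(\omega)h^2+o(h^2). \tag{16}$$

Fix $C_0>\Lambda_\nu(\omega)$, and let $J$ be the closed interval with endpoints $1$ and $\omega$. Consider any parameter in $J$ and any eigenvalue $\lambda$ with $1-C_0h^2\le|\lambda|\le1$. Since $J\subset(0,2)$ is compact, the eigenvalue belonging to $e_1$ has modulus at most $1-c$. So $\lambda$ is an eigenvalue of $\hat G_\nu$.

With $x,z$ as in Lemma 3.3, we claim that $z^*Qz\ge c\|x\|^2$. For $\nu=2$ this follows from Lemma 3.4(i). For $\nu=1$, the series $z=\sum_r(-\hat X^T)^rx$ and Lemma 3.5 give
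$$\|z^{[m]}\|\le\sum_r2^{-r}\|x^{[m-r]}\|=o(\|x\|),$$
and Lemma 3.4(ii) applies. Identity (12) now yields
$$0<|1-\lambda|^2\le C(1-|\lambda|^2). \tag{17}$$
In particular, no parameter in $J$ produces an eigenvalue on the unit circle.

The Z-matrix $\bar A$ maps the positive vector $A^{-1}\mathbf 1$ to $P\mathbf 1>0$, so it is a nonsingular M-matrix. At parameter 1, both iterations come from regular splittings of $\bar A$ and hence converge [8]. By continuity, $\rho(G_\nu)<1$ throughout $J$.

Now let $\lambda$ be an eigenvalue of $G_\nu(\omega)$ of maximal modulus, with unit eigenvector $x\in\mathbb C^n$. By (16) and (17), $|1-\lambda|=O(h)$. The equation
$$\omega Ax=(1-\lambda)P^{-1}(\Delta_\nu-\omega\bar L)x$$
gives $\|x\|_A^2=O(h)$. By (10), it then gives
$$\omega\|x\|_A^2=(1-\lambda)\big(x^*[f_{\nu,\omega}]x+O(h^{1/2})\big).$$
Since $f_{\nu,\omega}\ge c$, we obtain $1-\lambda=\tau(1+o(1))$, where $\tau=\omega\|x\|_A^2/x^*[f_{\nu,\omega}]x$ is positive and tends to zero. Hence $1-|\lambda|=\tau(1+o(1))$. Lemma 3.1(ii) gives $\tau\ge\Lambda_\nu(\omega)h^2(1+o(1))$, which matches (16). ∎

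**Theorem 3.2:** Under the assumptions of Section 2, for $\nu=1,2$,
$$\lim_{h\to0}\ \frac{1-\inf_{\omega\in\mathbb R}\rho(G_\nu(\omega))}{h^2}=\Lambda_\nu(\omega_\nu). \tag{18}$$
This limit is finite if and only if $\alpha/\beta$ is not constant.

**Proof**

The function $f_{\nu,\omega_\nu}$ is nonnegative, and it vanishes identically exactly when $\delta_\nu/\ell$ is constant. Now $\delta_\nu/\ell$ is a nonconstant rational function of $p$, and the range of $p$ is an interval. So $\delta_\nu/\ell$ is constant exactly when $p$, equivalently $\alpha/\beta$, is constant. This proves the last assertion.

Letting $\omega\uparrow\omega_\nu$ in Theorem 3.1(i) shows that the lower limit in (18) is at least $\Lambda_\nu(\omega_\nu)$.

For the upper limit, assume $\Lambda_\nu(\omega_\nu)<\infty$. Choose $\gamma_0>\omega_\nu$ so close to $\omega_\nu$ that $\kappa(f_{\nu,\gamma_0})>0$. If $\omega\le0$ or $\omega\ge\gamma_0$, then $\rho(G_\nu(\omega))\ge1$ by parts (iii) and (ii) of Lemma 3.2. If $0<\omega<\gamma_0$, part (i) gives, uniformly in $\omega$,
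$$1-\rho(G_\nu(\omega))\le\Lambda_\nu(\omega)h^2(1+o(1))\le\Lambda_\nu(\gamma_0)h^2(1+o(1)).$$
Finally, let $\gamma_0\downarrow\omega_\nu$. ∎

The loss disappears if each node is relaxed just below its own critical value.

**Theorem 3.3:** Under the assumptions of Section 2, there are $C_1,c>0$ such that the choice
$$w_k=\left(\frac{\ell(\pi_k)}{d(\pi_k)}+C_1h\right)\bar d_k$$
gives $\rho(G_W)\le1-ch$ for small $h$. If $\alpha/\beta$ is constant, then $G_W=G_2(\omega)$ with $1/\omega=1/\omega_2+C_1h$.

**Proof**

By Lemma 3.4(i), $Q\ge hI$ when $C_1$ is large enough. The interior row sums of $M$ are $O(h)$, so Lemma 3.1(iii) gives $\|Mv\|\le C\|v\|_A$ for all $v$.

Let $\lambda,x,z$ be as in Lemma 3.3, and take $v=(\hat g^Tx,\,x)$. Then $\|v\|_A^2=x^*A_0x$, and $\hat Mx$ is the trailing part of $Mv$. Hence (13) gives
$$x^*A_0x\le C|1-\lambda|^2\|z\|^2 .$$
Substitution in (12) yields $1-|\lambda|^2\ge h/C$.

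The remaining eigenvalue $1-\bar d_1/w_1$ has modulus at most $1-c$, because $\frac12+c\le\ell/d\le\frac23$. The last assertion is immediate from (7). ∎

For comparison, $A$ is positive definite and consistently ordered. Its Jacobi radius is $\rho_J=1-h^2/\kappa(1)+o(h^2)$, by Lemma 3.1(ii). Young's theory [7, 8] relates the eigenvalues $\lambda$ of (2) to the Jacobi eigenvalues $\mu$ by $(\lambda+\omega-1)^2=\lambda\omega^2\mu^2$. The optimal spectral radius is $2/(1+\sqrt{1-\rho_J^2})-1$. Therefore
$$\rho(G_{SOR}(\omega))=1-\frac{\omega h^2}{\kappa(1-\omega/2)}+o(h^2)\qquad(0<\omega<2\text{ fixed}), \tag{19}$$
$$\min_\omega\rho(G_{SOR}(\omega))=1-h\sqrt{8/\kappa(1)}+o(h). \tag{20}$$

**Corollary 3.1:** For fixed $\omega$ and small $h$,

(i) $\rho(G_\nu(\omega))<\rho(G_{SOR}(\omega))$, if $0<\omega<\omega_\nu$;

(ii) $\rho(G_{SOR}(\omega))<1<\rho(G_\nu(\omega))$, if $\omega_\nu<\omega<2$.

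**Proof**

Combine Theorem 3.1 with (19), noting in case (i) that $\max f_{\nu,\omega}<1-\omega/2$. ∎

The lower bound also covers the two-parameter AOR method and the preconditioners of [3, 4, 5] with constant weights at most 1.

**Corollary 3.2:** Let $\alpha/\beta$ be nonconstant. For small $h$, the bound $\rho\ge1-Ch^2$ holds, with $C$ independent of $\gamma$ and $\omega$, for

(i) the preconditioned AOR matrices $I-\omega B_\nu(\gamma)$, for all $\gamma\ge0$ and real $\omega$;

(ii) the SOR matrix of $(I+a_1X+a_2Y)A$, for all $\omega>0$, where $a_1,a_2\in[0,1]$ are fixed and not both zero.

**Proof**

(i) By Lemma 3.2(iii), convergence requires $0<\omega<4$. Apply the other two parts of that lemma, with $\gamma_0$ chosen as in Theorem 3.2.

(ii) The preconditioner has a uniformly bounded inverse. The proof of Lemma 3.2(i) and (ii) therefore applies with
$$d=1-a_1p^2-a_2q^2,\qquad\ell=\tfrac12+a_1pq,$$
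and with $1+a_1p+a_2q$ in place of $1+p$. It remains to check that $d/\ell$ is a nonconstant function of $p$. If it were constant, its values at $p=0$ and $p=\frac12$ would force $a_1=a_2$. Then $d=1-a_1/4+2a_1pq$, which is proportional to $\ell$ only if $a_1=0$. ∎

## 4. Numerical Examples

The values below are exact or are proved bounds.

**Example 4.1** Consider the Dirichlet problem for
$$(1+\xi)u_{\xi\xi}+(1+\eta^2)u_{\eta\eta}+u=F. \tag{21}$$
After row scaling, its five-point matrix has horizontal and vertical entries
$$-\frac{1+\xi}{2(2+\xi+\eta^2)-h^2}\qquad\text{and}\qquad-\frac{1+\eta^2}{2(2+\xi+\eta^2)-h^2}.$$
For $h=1/3$ and $h=1/4$, these reproduce every entry of the two test matrices of [1] to within $10^{-3}$. For instance, the first row for $h=1/3$ is $(1,-12/43,-10/43,0)$, and [1] prints $(1,-0.279,-0.233,0)$.

Dividing (21) by $-(1+\xi)(1+\eta^2)$ gives the form of Section 2, with
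$$\alpha=\frac1{1+\eta^2},\qquad\beta=\frac1{1+\xi},\qquad\sigma=-\alpha\beta .$$
Here $E(u)\ge\frac12\|\nabla u\|^2-\|u\|^2\ge(\pi^2-1)\|u\|^2$, and (4) holds. The range of $p$ is $[\frac16,\frac13]$, so
$$\omega_1=\tfrac{16}9,\qquad\omega_2=\tfrac85 .$$

The limit (18) equals $\inf E(u)/\int V_\nu|u|^2$, where $V_\nu=2(\alpha+\beta)f_{\nu,\omega_\nu}/\omega_\nu$. Explicitly,
$$V_1=\frac{(\alpha-\beta)^2}{4(3\alpha+2\beta)}\le\frac1{56},\qquad V_2=\frac{(2\beta-\alpha)(\alpha+2\beta)}{8(3\alpha+2\beta)}\ge\frac{2\beta-\alpha}{16}.$$
The first bound follows from convexity on $[\frac12,1]^2$, and the second from $\alpha\le2\beta$. Hence $\Lambda_1(\omega_1)\ge56(\pi^2-1)$.

For $\nu=2$, take $u=2\sin\pi\xi\sin\pi\eta$, and let $\bar\alpha,\bar\beta$ be the means of $\alpha,\beta$ with weight $u^2$. Jensen's inequality gives $\bar\beta\ge\frac23$. The inequality
$$\frac1{1+\eta^2}+\frac1{1+(1-\eta)^2}\le\frac85$$
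gives $\bar\alpha\le\frac45$. Therefore
$$\Lambda_2(\omega_2)\le\frac{16\pi^2(\bar\alpha+\bar\beta)}{2\bar\beta-\bar\alpha}\le44\pi^2<56(\pi^2-1).$$

Finally, the one-dimensional Poincaré inequalities and $\alpha\beta\le\frac12(\alpha+\beta)$ give $E(u)\ge(\pi^2-\frac12)\int(\alpha+\beta)|u|^2$. Thus $8/\kappa(1)\ge4\pi^2-2$. Table 1 collects the results.

**Table 1.** Convergence thresholds and optimal rates for (21) as $h\to0$

| Method | Threshold for $\omega$ | Leading term of $1-\inf_\omega\rho$ |
|---|---|---|
| $G_{SOR}$ | $2$ | $\Lambda h$, with $6.12<\Lambda<\infty$ |
| $G_1$ | $16/9$ | $\Lambda h^2$, with $496<\Lambda<\infty$ |
| $G_2$ | $8/5$ | $\Lambda h^2$, with $0<\Lambda<434.3$ |

Since $f_{2,\omega}<f_{1,\omega}$, the ranking (3) holds on fine grids for each fixed $\omega\in(0,\frac85)$. With each method tuned separately, however,
$$\inf_\omega\rho(G_{SOR})<\inf_\omega\rho(G_1)<\inf_\omega\rho(G_2)$$
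for all small $h$. Measured by the rate $-\log\rho$, optimal SOR is then more than $1/(71h)$ times as fast as the best $G_2$.

**Example 4.2** For Poisson's equation, $p=\frac14$, $\omega_1=\frac{16}9$ and $\omega_2=\frac53$. Theorem 3.1 holds with
$$\Lambda_1(\omega)=\frac{10\pi^2\omega}{16-9\omega},\qquad\Lambda_2(\omega)=\frac{10\pi^2\omega}{15-9\omega}.$$
Both are unbounded near their thresholds, and Theorem 3.3 gives $\inf_\omega\rho(G_2)\le1-ch$. Tests on this model problem therefore cannot reveal the barrier of Theorem 3.2.

## 5. Conclusions

For the five-point problems of Section 2, the improvement proved in [1] extends on fine grids to every fixed $0<\omega<\omega_\nu$. It turns into divergence for every fixed $\omega>\omega_\nu$. When $\alpha/\beta$ varies, no single parameter gives $1-\rho$ of larger order than $h^2$, and (18) is the exact limit of improvement. Classical SOR is then faster by a factor of order $1/h$. Node-dependent parameters recover a rate of at least $ch$.

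The results are asymptotic, and no explicit mesh size is given beyond which they apply. Convergence at $\omega=\omega_\nu$ itself is not decided. For constant $\alpha/\beta$, a single-parameter rate of at least $ch$ is proved only for $G_2$.
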